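\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}
\usepackage[paper=a4paper,hscale=0.75,vscale=0.79]{geometry}

\theoremstyle{definition}\newtheorem{defn}{Definition}
\theoremstyle{plain}\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\theoremstyle{remark}\newtheorem{rmk}[defn]{Remark}

\DeclareMathOperator{\crit}{C}
\DeclareMathOperator{\OCE}{OCE}
\DeclareMathOperator{\supp}{supp}
\newcommand{\exx}{\mathbf{E}}
\newcommand{\prr}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Criterion Collapse with Multi-Class Surrogates:\\ A Necessary and Sufficient Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning criterion collapses under a surrogate loss when minimizing it forces the error probability down to the Bayes error. Holland (2024) proved collapse for binary margin losses under optimized certainty equivalents (OCE) with a differentiable, increasing disutility, and left asymmetric and multi-class losses open. We characterize collapse for all continuous law-invariant convex risk measures and all calibrated convex surrogates, with any number of classes. A criterion other than the mean collapses for all distributions and input weights exactly when two conditions hold. The criterion must be strictly monotone and indifferent, to first order, to fair bets placed on an atom of the loss. The surrogate must give the predicted label the smallest loss at every optimal score. Without input weights, we show that the second condition remains necessary for every positive tilted risk, and that Holland's assumptions on the disutility are necessary and sufficient for multi-class cross-entropy. We also obtain distribution-free bounds on the excess error.
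\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

To train a classifier, one chooses a surrogate \emph{loss}, which scores each example, and a \emph{criterion}, which turns the resulting loss distribution into an objective. When the criterion is the mean, calibration theory tells us exactly which losses lead to the Bayes classifier \citep{zhang2004,bartlett2006,tewari2007}. Criteria such as conditional value-at-risk (CVaR), the tilted risk, and distributionally robust optimization (DRO) are often adopted in the hope of reaching a different classifier. It is therefore useful to know when they cannot do so.

\citet{holland2024} calls this phenomenon \emph{criterion collapse}. His main result on surrogates establishes it for binary margin losses and a large class of optimized certainty equivalent (OCE) criteria. Other results concern particular families: DRO with symmetric losses \citep{hu2018}, CVaR and related rank-based criteria under conditions on the distribution \citep{fan2017,hu2020}, and OCE-type objectives applied to the margin itself \citep{kanamori2012}. Two questions remain. Which property of a criterion is responsible for collapse? And what happens with asymmetric, multi-class losses, the case that Holland leaves for future work?

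In this paper we answer both questions with one theorem. After fixing notation and recalling the earlier results in \S\ref{sec:setup}, we show in \S\ref{sec:main} that collapse splits into a condition on the criterion alone, called \emph{regularity}, and a condition on the surrogate alone, called \emph{alignment}. The sufficiency half contains Holland's result, and requires no OCE form, no symmetry, and no restriction on the number of classes. The necessity half shows that calibration is not enough. For instance, every positive tilt destroys the consistency of the ranked probability score, a strictly proper loss.

The general necessity statement allows a positive weight on each input, as in importance weighting. In \S\ref{sec:unweighted} we prove necessity without weights in the main OCE cases, and show that weights cannot be dispensed with in general. In \S\ref{sec:rates} we give an explicit bound on the excess error. Like the result we extend, ours concern minimization over all measurable scoring functions.

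\section{Collapse Beyond Binary Margins}\label{sec:setup}

\subsection{Preliminaries}

\paragraph{Basic notation}
Labels lie in $\mathcal{Y}=\{1,\ldots,K\}$ with $K\ge2$, and inputs lie in an arbitrary measurable space. We write $\Delta$ for the probability simplex in $\RR^K$ and $e_y$ for its vertices. A \emph{mode} of a vector is an index of a largest coordinate. For a random pair $(X,Y)$, let $\eta(x)\in\Delta$ be the conditional label distribution, and let $\EE^\ast=\exx[1-\max_y\eta_y(X)]$ be the Bayes error. We use the convention $0\cdot\infty=0$.

\paragraph{Surrogates}
A \emph{surrogate} consists of a measurable space $U$ of scores, a measurable loss $\ell:U\to[0,\infty)^K$, and a measurable decision map $d:U\to\mathcal{Y}$. We always assume that $\ell(U)+[0,\infty)^K$ is convex. This holds whenever $U$ is a convex set and each $\ell_y$ is a convex function. For $q\in[0,\infty)^K$, put
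\[
H(q)=\inf_{u\in U}q\cdot\ell(u),\qquad\text{and let}\quad c=\max_{q\in\Delta}H(q).
\]
The maximum exists because $H$ is upper semicontinuous. The infimum need not be attained, so we work with the compact set
\[
G=\text{closure of }\{(\ell(u),d(u)):u\in U\}\text{ in }[0,\infty]^K\times\mathcal{Y}.
\]
A pair $(v,j)\in G$ is \emph{optimal for $q$} if $q\cdot v=H(q)$. The surrogate is \emph{calibrated} if $j$ is a mode of $q$ whenever $(v,j)$ is optimal for $q\in\Delta$. By compactness, this is the usual requirement that $\inf\{q\cdot\ell(u):d(u)\text{ is not a mode of }q\}>H(q)$.

\paragraph{Criteria}
A \emph{convex criterion} is a real-valued map $\crit$ on bounded random variables with the following properties. It depends only on the distribution of its argument, it is non-decreasing and convex, and it satisfies $\crit(0)=0$ and $\crit(L+t)=\crit(L)+t$ for $t\in\RR$. It is also continuous, in that $\crit(L_n)\to\crit(L)$ when a uniformly bounded sequence $L_n$ converges to $L$ in distribution.

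We extend $\crit$ to all random variables that are bounded below by $\crit(L)=\sup_m\crit(\min\{L,m\})$. The extension is still non-decreasing, convex, and translation-equivariant. For $[0,\infty]$-valued variables it satisfies
\begin{align}
\crit(L)&\le\liminf_n\crit(L_n)&&\text{if $L_n\to L$ in distribution},\label{eq:lsc}\\
\crit(\exx[L\mid\mathcal{F}])&\le\crit(L)&&\text{for every $\sigma$-field $\mathcal{F}$}.\label{eq:jensen}
\end{align}
The first inequality follows by truncation. The second is standard for bounded variables \citep[\S4.5]{follmer2016}, and (\ref{eq:lsc}) gives the general case. In particular, $\crit(L)\ge\exx[L]$.

Our running example is the OCE criterion \citep{bental2007},
\begin{equation}\label{eq:oce}
\OCE(L)=\inf_{\theta\in\RR}\big[\theta+\exx\,\rho(L-\theta)\big],
\end{equation}
where the disutility $\rho:\RR\to\RR$ is convex and non-decreasing, with $\rho(0)=0$ and $1\in\partial\rho(0)$. If $\rho$ is the identity on $(-\infty,0]$ or on $[0,\infty)$, then for non-negative losses (\ref{eq:oce}) equals the mean whenever it is finite, and the classical theory applies. \emph{We exclude this case throughout}, so $\rho$ has slopes both below and above $1$. Lemma~\ref{lem:oce} checks that (\ref{eq:oce}) is then a convex criterion. The \emph{tilted risk} is the case $\rho(u)=(\mathrm{e}^{\gamma u}-1)/\gamma$ with $\gamma>0$.

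\paragraph{Problems and collapse}
A \emph{problem} consists of a distribution for $(X,Y)$ and a measurable input weight $a(x)\in(0,\infty)$. It is \emph{unweighted} if $a\equiv1$. For a measurable $U$-valued scoring function $s$, define
\[
L(s)=a(X)\,\ell_Y(s(X)),\qquad \EE(s)=\prr\{d(s(X))\ne Y\}.
\]
We require $\crit^\ast=\inf_s\crit(L(s))$ to be finite, which is automatic for unweighted problems, and write $R(s)=\crit(L(s))-\crit^\ast$. We say that \emph{collapse} holds on a problem if every sequence $(s_n)$ satisfies
\[
R(s_n)\to0\quad\Longrightarrow\quad\EE(s_n)\to\EE^\ast.
\]
In that case, every exact minimizer of the criterion is a Bayes classifier.

\subsection{Known conditions for collapse}\label{sec:known}

In our notation, the result that we improve reads as follows.

\begin{thm}[OCE criteria; {\citealp[Prop.~10]{holland2024}}]\label{thm:holland}
Let the labels be $\pm1$, let $d$ be the sign, and let $\ell_y(u)=\phi(yu)$, where $\phi:\RR\to[0,\infty)$ is convex and differentiable at $0$, with $\phi'(0)<0$. If $\rho$ is differentiable and strictly increasing, then $\OCE$ collapses on every unweighted problem.
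\end{thm}

The proof shows that $\theta+\rho(\phi(\cdot)-\theta)$ is a calibrated margin loss for each $\theta$. It thus depends on both the OCE form and the margin form.

The closest multi-class result is that of \citet[Thm.~2]{hu2018}. For $f$-divergence DRO with a permutation-invariant calibrated loss, they state that exact minimizers agree with the Bayes rule almost everywhere under the worst-case input distribution, and that some minimizer is a Bayes classifier. For CVaR with a margin loss normalized by $\phi(0)=1$, \citet[Thm.~1]{fan2017} obtain calibration when the tail fraction exceeds the optimal expected loss. These results each treat one family of criteria, and they all assume a symmetric loss.

\section{Relationship Between Criteria and Surrogates}\label{sec:results}

\subsection{Which pairs lead to collapse?}\label{sec:main}

We introduce one condition for each side of the pair.

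\begin{defn}[Regular criterion]
A convex criterion is \emph{regular} if the following hold for random variables that are bounded below and have a finite criterion value.
\begin{itemize}
\item[(R1)] If $L\le L'$ and $\prr\{L<L'\}>0$, then $\crit(L)<\crit(L')$.
\item[(R2)] If $B$ and $B'$ are disjoint events of equal probability, both contained in $\{L=t\}$ for some $t\in\RR$, then
\[
\crit\big(L+\varepsilon(\one_B-\one_{B'})\big)=\crit(L)+o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0.
\]
\end{itemize}
\end{defn}

\begin{defn}[Aligned surrogate]
A surrogate is \emph{aligned} if, whenever $(v,j)$ is optimal for $q\in\Delta$, we have $v_j\le v_y$ for every $y$ with $q_y>0$.
\end{defn}

Condition (R2) says that a small fair bet between outcomes of equal loss costs nothing to first order. Alignment says that at an optimal score, the predicted label is the cheapest of the labels that can occur. Our main result is that these conditions describe collapse exactly.

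\begin{thm}[Characterization of collapse]\label{thm:main}
Let $\crit$ be a convex criterion, and let $(\ell,d)$ be a calibrated surrogate with any number of classes. The following are equivalent.
\begin{itemize}
\item[(i)] Collapse holds on every problem.
\item[(ii)] Either $\crit$ is the mean, or $\crit$ is regular and $(\ell,d)$ is aligned.
\end{itemize}
Under (ii), collapse is also uniform over distributions: for each $\varepsilon>0$ there is $\delta>0$ such that, on every unweighted problem, $R(s)\le\delta$ implies $\EE(s)-\EE^\ast\le\varepsilon$.
\end{thm}

The idea behind sufficiency is as follows. A minimizer of $\crit$ also minimizes an expected loss in which each $\eta_y(x)$ is multiplied by a factor $w_y(x)$. Regularity makes this factor a positive, non-decreasing function of the loss. By alignment, the predicted label receives the smallest factor. By calibration it is a mode after reweighting, so it was already a mode before.

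Necessity takes more work, since $\crit$ may reweight only slightly, and only on a narrow range of losses. We show that any failure of alignment can be moved to a point where two labels are tied (Lemma~\ref{lem:ties}). Copies of this tie, placed at overlapping scales, then detect any departure of $\crit$ from the mean. All proofs are in Appendix~\ref{app:proofs}.

\begin{rmk}[Regular criteria]\label{rmk:regular}
An OCE with differentiable, strictly increasing $\rho$ is regular (Lemma~\ref{lem:oce}). Finite convex combinations and finite maxima of regular criteria are regular, directly from the definition. Theorem~\ref{thm:main} therefore also covers objectives that combine several risks.
\end{rmk}

\begin{rmk}[Aligned surrogates]\label{rmk:aligned}
A surrogate is aligned if $d(u)$ always minimizes $y\mapsto\ell_y(u)$. This covers softmax cross-entropy and the Brier score, with the usual largest-score decision.

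Next take binary losses $\ell_y(u)=\phi_y(yu)$ with the sign decision, where $\phi_{+1}$ and $\phi_{-1}$ are convex, non-negative, and have the same negative derivative at $0$. These are calibrated, as the derivative of $q\cdot\ell(u)$ at $0$ shows. They are aligned if and only if $\phi_{+1}(0)=\phi_{-1}(0)$. Necessity holds because both pairs $(\ell(0),\pm1)$ are optimal for the uniform $q$. Conversely, let $b$ be the common value, and let $(v,j)$ be optimal for $q$. Then $v_{-j}\ge b$, $q\cdot v\le b$, and $q_j>0$, so $v_j\le b\le v_{-j}$. The case $\phi_{+1}=\phi_{-1}$, together with Remark~\ref{rmk:regular}, recovers Theorem~\ref{thm:holland}.
\end{rmk}

\begin{rmk}[Special case: coherent criteria]\label{rmk:coherent}
Let $\xi$ be a fair random sign. If $\crit$ is positively homogeneous and is not the mean, then $\crit(\xi)>0$ by Lemma~\ref{lem:mean}, so (R2) fails at constant losses. This applies to CVaR and to Cressie--Read DRO with positive radius. It also applies to strictly monotone criteria such as the average of CVaR and the mean. For every calibrated, aligned surrogate, the proof of Theorem~\ref{thm:main} then gives an unweighted counterexample with a single input. There the optimal loss is constant, and the decision is a tie that can be resolved against the Bayes label. Statements that all DRO minimizers are Bayes classifiers must exclude this case.
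\end{rmk}

\subsection{Collapse without input weights}\label{sec:unweighted}

The sufficiency half of Theorem~\ref{thm:main} includes unweighted problems. The next result examines necessity in that setting.

\begin{prop}[Unweighted OCE criteria]\label{prop:unweighted}
Let $\crit=\OCE$.
\begin{itemize}
\item[(a)] Let $\rho$ be differentiable and strictly convex, as it is for every tilted risk. A calibrated surrogate gives collapse on every unweighted problem if and only if it is aligned.
\item[(b)] Softmax cross-entropy gives collapse on every unweighted problem, for every $K$, if and only if $\rho$ is differentiable and strictly increasing.
\item[(c)] For the margin losses of Theorem~\ref{thm:holland}, differentiability of $\rho$ alone gives collapse on every unweighted problem.
\end{itemize}
\end{prop}

\begin{rmk}[A proper loss that avoids collapse]
The ranked probability score \citep{epstein1969} has $U=\Delta$ and
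\[
\ell_y(u)=\sum_{k=1}^K\big(u_1+\cdots+u_k-\one\{y\le k\}\big)^2.
\]
Let $d(u)$ be a mode of $u$. The loss is convex, continuous, and strictly proper, hence calibrated. For $K=3$ and uniform $q$, the pair $(\ell(q),1)$ is optimal and $\ell(q)=(5/9,2/9,5/9)$, so the loss is not aligned. By part (a), it avoids collapse under every tilt $\gamma>0$, however small. Theorem~\ref{thm:holland} therefore does not extend to all calibrated convex losses.
\end{rmk}

\begin{rmk}[Flat regions of $\rho$]
\citet[Remark~12]{holland2024} points to flat regions of $\rho$ as a route to avoiding collapse. Parts (b) and (c) show that the number of classes matters here. The function $\rho(u)=((1+u)_+^2-1)/2$ gives collapse on all unweighted binary margin problems, but not under multi-class cross-entropy. This criterion is thus not regular, which also shows that the weights cannot be removed from statement (i) of Theorem~\ref{thm:main}.
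\end{rmk}

\subsection{How fast is the collapse?}\label{sec:rates}

When the curvature of $\rho$ is controlled, any classical bound for the expected loss yields an explicit bound for the OCE.

\begin{thm}[Excess error bound]\label{thm:rate}
Let $\crit=\OCE$, where $\rho$ is differentiable, $\rho'>0$, and $\log\rho'$ is $\gamma$-Lipschitz. Assume that $d(u)$ minimizes $y\mapsto\ell_y(u)$ for every $u$. Let $\Gamma:[0,\infty)\to[0,\infty)$ be concave and non-decreasing, with
\begin{equation}\label{eq:gamma}
\max_yq_y-q_{d(u)}\le\Gamma\big(q\cdot\ell(u)-H(q)\big)\qquad\text{for all }q\in\Delta,\ u\in U.
\end{equation}
Then on every unweighted problem, every $s$ with $R(s)<\infty$ satisfies
\[
\EE(s)-\EE^\ast\le\mathrm{e}^{\gamma c}\Big(\Gamma(R(s))+\sqrt{2\gamma R(s)}\Big).
\]
\end{thm}

As $\gamma\to0$, this becomes the classical bound. For cross-entropy, $c=\log K$, and Pinsker's inequality allows $\Gamma(t)=\sqrt{2t}$. The excess error is then at most $K^\gamma(1+\sqrt\gamma)\sqrt{2R(s)}$.

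\begin{rmk}[The square root is necessary]
For the hinge loss, $c=1$ and $\Gamma(t)=t$. Take the tilted risk and a single input with $\prr\{Y=-1\}=(1+\varepsilon)/2$. For small $\varepsilon$, direct minimization gives $\crit^\ast=1+(2\gamma)^{-1}\log(1-\varepsilon^2)$. The score $s=0$ has criterion value $1$ and predicts $+1$. Its excess error is thus $\varepsilon\sim\sqrt{2\gamma R(s)}$ as $\varepsilon\to0$. Every positive tilt destroys the linear bound of the hinge loss, and the leading term in Theorem~\ref{thm:rate} is sharp here up to the factor $\mathrm{e}^\gamma$.
\end{rmk}

\section{Concluding Remarks}

For convex criteria and calibrated convex surrogates, collapse on all problems can be decided by examining the criterion and the surrogate separately. There are exactly three ways to avoid it: the criterion ignores some increases in loss, the criterion charges a first-order price for splitting an atom, or the surrogate sometimes charges its predicted label more than another label. Our results do not describe collapse for restricted model classes. For a general criterion, they also leave open the exact condition when only unweighted problems with a fixed number of classes are allowed.

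\appendix

\section{Additional Notes}

\paragraph{Orders of risk aversion}
Condition (R2) is a form of second-order risk aversion in the sense of \citet{segal1990}; see \citet{loomes1994} for conditional versions. The fact that a first-order risk averse agent refuses small favorable bets comes from that literature, and it is the idea behind our proof that (R2) is necessary. Lemma~\ref{lem:mean} is a simple instance of the ``collapse to the mean'' results for risk measures; see \citet{liebrich2022} and the references there.

\paragraph{Reweighting}
That a robust or risk averse decision is a Bayes decision for a reweighted distribution is well known \citep{grunwald2004,hu2018}. For proper scoring rules, \citet{peysakhovich2012} show that risk aversion compresses reported probability ratios, and \citet{chambers2019} characterize optimal reports by duality under general preferences. Our question is when the reweighting preserves the most likely label.

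\paragraph{Other tools}
The fixed-point argument in Lemma~\ref{lem:realize} follows the standard proof of existence of market equilibria \citep{debreu1956}. Minimizing tilted cross-entropy is equivalent to minimizing an expected $\alpha$-loss, whose binary calibration is studied by \citet{sypherd2022}.

\section{Proofs}\label{app:proofs}

\subsection{Supporting lemmas}

Fix scores $u_1,u_2,\ldots$ such that the pairs $(\ell(u_k),d(u_k))$ are dense in $G$. Then $H(q)=\inf_kq\cdot\ell(u_k)$. Define the convex set
\[
S=\{v\in[0,\infty]^K:\ q\cdot v\ge H(q)\text{ for all }q\in\Delta\},
\]
which contains $v$ whenever $(v,j)\in G$. A \emph{rule} is a measurable map $x\mapsto(g(x),j(x))\in G$. Its loss is $a(X)g_Y(X)$, and we call the rule \emph{minimizing} if this loss has criterion value at most $\crit^\ast$. We enlarge probability spaces by independent randomization when needed.

\begin{lem}[Relaxation]\label{lem:relax}\leavevmode
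\begin{itemize}
\item[(a)] Each $v\in S$ satisfies $v\ge v'$ for some $(v',j)\in G$.
\item[(b)] For each measurable $S$-valued $g$ and each $\varepsilon>0$, some scoring function $s$ with values in $\{u_k\}$ satisfies $L(s)\le a(X)g_Y(X)+\varepsilon$. Hence $\crit(a(X)g_Y(X))\ge\crit^\ast$.
\item[(c)] If collapse holds on a problem, then every minimizing rule predicts a mode of $\eta(X)$ almost surely.
\item[(d)] There are $q^\circ\in\Delta$ and a pair $(v^\circ,j^\circ)$ optimal for $q^\circ$ such that $v^\circ_y\le c$ for all $y$, with equality on $\supp q^\circ$. For a calibrated surrogate, $c>0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $I$ index the finite coordinates of $v$; we may assume that $I$ is non-empty. The projection of $\ell(U)+[0,\infty)^K$ on $\RR^I$ is convex and upward closed. If $v_I$ lay outside its closure, separation would give $q\in\Delta$, supported on $I$, with $q\cdot v<H(q)$. So along some sequence of scores, the upper limit of $\ell_y$ is at most $v_y$ for all $y$. Take a limit point in $G$.

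(b) Let $s(x)$ be the first $u_k$ with $\ell_y(u_k)\le g_y(x)+\varepsilon/a(x)$ for all $y$. It exists by (a) and density, and it is measurable.

(c) For a rule, we can also require $d(u_k)=j(x)$ in the construction of (b). Letting $\varepsilon\to0$ gives $R(s_n)\to0$ with $d(s_n(x))=j(x)$ for all $n$.

(d) Let $q^\circ$ maximize $H$ on $\Delta$. The vector $(c,\ldots,c)$ lies in $S$, so (a) gives a pair with $v^\circ_y\le c$ for all $y$. As $q^\circ\cdot v^\circ\ge H(q^\circ)=c$, equality holds on $\supp q^\circ$. If $c=0$, this pair is optimal for every $q$, which contradicts calibration.
\end{proof}

\begin{lem}[Alignment is decided at ties]\label{lem:ties}
Let the surrogate be calibrated, and suppose that
\begin{equation}\label{eq:ties}
v_j\le v_i\quad\text{whenever $(v,j)$ is optimal for $q\in\Delta$ and $i$ is a mode of $q$}.
\end{equation}
Then every $q\in\Delta$ has an optimal pair $(v,j)$ with $v$ constant on the modes of $q$, and the surrogate is aligned.
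\end{lem}

\begin{proof}
Let $T$ be the set of modes of $q$. For $\varepsilon>0$, let $(v^\varepsilon,j^\varepsilon)$ minimize
\[
q\cdot v+\frac\varepsilon2\sum_{k\in T}v_k^2
\]
over the compact set $G$. This function is non-decreasing in $v$, so by Lemma~\ref{lem:relax}(a), $v^\varepsilon$ also minimizes it over $S$. Differentiating along the segments from $v^\varepsilon$ to the points $\ell(u)$ shows that $(v^\varepsilon,j^\varepsilon)$ is optimal for $q+\varepsilon\sum_{k\in T}v_k^\varepsilon e_k$. By calibration, $j^\varepsilon$ is a mode of that vector. Thus $j^\varepsilon\in T$, and it maximizes $v_k^\varepsilon$ over $k\in T$.

Let $(v,j)$ be a limit point as $\varepsilon\to0$. It is optimal for $q$, because $q\cdot v^\varepsilon\le q\cdot\ell(u)+\frac\varepsilon2\|\ell(u)\|_2^2$ for every $u$. Also $v_j=\max_{k\in T}v_k$. By (\ref{eq:ties}), $v$ is constant on $T$. This proves the first claim.

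Now suppose that $(v^0,j)$ is optimal for $q^0\in\Delta$, with $q^0_y>0$ and $v_y^0<v_j^0$. By (\ref{eq:ties}), $y$ is not a mode of $q^0$. Write $T_r$ for the set of modes of $q^r$. As long as $y\notin T_r$, put
\[
q^{r+1}=q^r+t_rz^r,\qquad z^r=e_y-\frac1{|T_r|}\sum_{k\in T_r}e_k,
\]
where $t_r>0$ is the first value at which a label outside $T_r$ ties with the labels in $T_r$. The sets $T_r$ grow strictly, so the process stops at some $m\ge1$ with $y\in T_m$. Define $z^m$ by the same formula. All the $q^r$ have the same support, and their optimal loss vectors are finite on it.

For $r\ge1$, use the first claim to choose $v^r$ optimal for $q^r$ and constant on $T_r$. Adding the optimality inequalities for $v^r$ and $v^{r+1}$ gives $(q^{r+1}-q^r)\cdot(v^{r+1}-v^r)\le0$. Since $v^{r+1}$ is constant on $T_{r+1}\supset T_r$, we get
\[
z^{r+1}\cdot v^{r+1}=z^r\cdot v^{r+1}\le z^r\cdot v^r.
\]
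But (\ref{eq:ties}) gives $z^0\cdot v^0\le v_y^0-v_j^0<0$, whereas $z^m\cdot v^m=0$. This is a contradiction.
\end{proof}

The next lemma lets us prescribe the reweighted distribution and solve for the data distribution. Fix a finite set $\Omega$ and $l\in\RR^\Omega$. For a probability vector $P$ on $\Omega$, let $\crit_P:\RR^\Omega\to\RR$ be the criterion computed under $P$, and let $\Phi(P)$ be its subdifferential at $l$.

\begin{lem}[Prescribing the reweighting]\label{lem:realize}\leavevmode
\begin{itemize}
\item[(a)] The map $\Phi$ has a closed graph. Each $\Phi(P)$ is a non-empty convex set of probability vectors supported in $\supp P$.
\item[(b)] Every probability vector $Q$ on $\Omega$ belongs to $\Phi(P)$ for some $P$.
\item[(c)] Let $P$ have full support, let $Q\in\Phi(P)$, and put $W=Q/P$. Then $l(\omega)<l(\omega')$ implies $W(\omega)\le W(\omega')$.
\end{itemize}
\end{lem}

\begin{proof}
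(a) The function $\crit_P$ is finite, convex, non-decreasing, and translation-equivariant, and it ignores coordinates outside $\supp P$. The graph is closed because $(P,z)\mapsto\crit_P(z)$ is continuous.

(b) Apply Kakutani's theorem, on the product of two simplices, to
\[
(P,Q')\mapsto\Big(\operatorname*{arg\,max}_{P'}P'\cdot(Q-Q')\Big)\times\Phi(P).
\]
At a fixed point, $Q'\in\Phi(P)$, and $P$ is supported on the largest coordinates of $Q-Q'$. If $Q'\ne Q$, these coordinates are positive. Then $1=Q'(\supp P)<Q(\supp P)$, which is impossible.

(c) Replace the values of $l$ on $\{\omega,\omega'\}$ by their $P$-average, and call the change $z$. Then $P(\omega)z(\omega)=-P(\omega')z(\omega')=t$ for some $t>0$. By (\ref{eq:jensen}),
\[
0\ge\crit_P(l+z)-\crit_P(l)\ge Q\cdot z=t\,(W(\omega)-W(\omega')).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:mean}
Let $\xi$ be a fair random sign. If $\crit(t\xi)\le0$ for all $t>0$, then $\crit$ is the mean.
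\end{lem}

\begin{proof}
Let $\exx Z=0$ and $|Z|\le t$. Draw a sign $\xi$ with $\exx[\xi\mid Z]=Z/t$; it is fair. By (\ref{eq:jensen}), $0\le\crit(Z)\le\crit(t\xi)\le0$. Translation and truncation finish the proof.
\end{proof}

\begin{lem}[OCE criteria]\label{lem:oce}
Formula (\ref{eq:oce}) defines a convex criterion and agrees with its extension by truncation. The infimum is attained whenever it is finite. If $\rho$ is differentiable and strictly increasing, the criterion is regular.
\end{lem}

\begin{proof}
Monotonicity, convexity, translation-equivariance, and $\OCE(0)=0$ are immediate. We may assume $L\ge0$. The objective in (\ref{eq:oce}) is at least $\theta+\rho(-\theta)$, which tends to infinity as $|\theta|\to\infty$ because $\rho$ has slopes on both sides of $1$. The objective is lower semicontinuous by Fatou's lemma, so its minimum is attained.

For uniformly bounded losses, the minimizers stay in a compact interval. Convergence in distribution gives uniform convergence of the objectives on that interval, and hence continuity. If $\sup_m\OCE(\min\{L,m\})$ is finite, the corresponding minimizers are again bounded. Fatou's lemma along a convergent subsequence shows that $\OCE(L)$ is at most this supremum. The reverse inequality is monotonicity.

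For (R1), insert the optimal threshold for $L'$ in the objective for $L$, and use strict monotonicity of $\rho$. For (R2), let $\theta$ be optimal for $L$. The change in the criterion is non-negative by (\ref{eq:jensen}), and it is at most
\[
\prr(B)\big[\rho(t-\theta+\varepsilon)+\rho(t-\theta-\varepsilon)-2\rho(t-\theta)\big]=o(\varepsilon).\qedhere
\]
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}: (ii) implies (i)]
Suppose that on some problem $R(s_n)\to0$, while $\EE(s_n)-\EE^\ast\ge\varepsilon_0>0$ for all $n$. The first two steps are valid for every convex criterion.

\medskip\noindent\emph{Step 1: a limit problem.}
The distributions of
\[
\big(\eta(X),\ a(X),\ \ell(s_n(X)),\ d(s_n(X)),\ Y\big)
\]
on $\Delta\times(0,\infty)\times G\times\mathcal{Y}$ are tight. Pass to a subsequence that converges in distribution to some $(\eta,A,V,J,Y)$. Let $\bar X$ consist of $(\eta,A,V,J)$ and an independent uniform variable. We work on the atomless probability space generated by $(\bar X,Y)$.

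Before the limit, $\one\{Y=y\}-\eta_y$ is orthogonal to every bounded continuous function of the first four coordinates. This passes to the limit, so $\prr\{Y=y\mid\bar X\}=\eta_y$. Put $L=AV_Y$. By continuity and (\ref{eq:lsc}),
\begin{equation}\label{eq:limit}
\exx\big[\max_y\eta_y-\eta_J\big]\ge\varepsilon_0,\qquad\crit(L)\le\crit^\ast.
\end{equation}
In particular, $L$ is finite almost surely.

\medskip\noindent\emph{Step 2: the limit is a minimizer.}
Let $V'$ be any measurable $S$-valued function of $\bar X$. Define $g(\eta,A)=\exx[V'\mid\eta,A]$ through a regular conditional distribution. It takes values in $S$, since $S$ is defined by linear inequalities. Given $(\eta,A)$, the label $Y$ is independent of $\bar X$, so $\exx[AV'_Y\mid\eta,A,Y]=Ag_Y(\eta,A)$. The triple $(\eta,A,Y)$ has the same distribution as in the original problem. By (\ref{eq:jensen}) and Lemma~\ref{lem:relax}(b),
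\begin{equation}\label{eq:min}
\crit(AV'_Y)\ge\crit\big(Ag_Y(\eta,A)\big)\ge\crit^\ast\ge\crit(L).
\end{equation}

\medskip\noindent\emph{Step 3: a reweighting.}
For bounded $Z$, let $F(Z)=\crit(L+Z)-\crit(L)$. This function is convex, non-decreasing, and $1$-Lipschitz on $L^\infty$. Let $\mathcal{Z}$ be the set of bounded variables of the form $A(V'_Y-V_Y)$, with $V'$ as in Step~2. It is convex and contains $0$, and $F\ge0$ on $\mathcal{Z}$ by (\ref{eq:min}). By Hahn--Banach separation, there is a continuous linear functional $\mu$ with
\[
\mu\le F\ \text{ on }L^\infty,\qquad\mu\ge0\ \text{ on }\mathcal{Z}.
\]
It is positive because $F$ is non-decreasing.

The decomposition theorem of \citet{yosida1952} says that a positive functional on $L^\infty$ is the sum of an integrable density $W\ge0$ and a part that is concentrated on events of arbitrarily small probability. So there are increasing events $E_n$, with $\prr(E_n)\to1$, such that $\mu(Z)=\exx[WZ]$ whenever $Z$ vanishes outside some $E_n$. Write $W=w_Y(\bar X)$.

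For almost every value $x$ of $\bar X$, all pairs $(x,y)$ with $\eta_y>0$ lie in $E_n$ for large $n$. By (\ref{eq:limit}), we can therefore choose an event $\Omega_0$ of positive probability, determined by $\bar X$, with the following properties. On $\Omega_0$, the label $J$ is not a mode of $\eta$, and $A$ and $L$ are bounded. Moreover, for all bounded $Z$ vanishing outside $\Omega_0$,
\begin{equation}\label{eq:subgrad}
\exx[WZ]\le F(Z),\qquad\text{and}\qquad\exx[WZ]\ge0\ \text{ if }Z\in\mathcal{Z}.
\end{equation}

Put $q_y=\eta_yw_y$. For each $k$, let $B_k=\Omega_0\cap\{q\cdot\ell(u_k)<q\cdot V\}$. Replacing $V$ by $\ell(u_k)$ on $B_k$ gives an element of $\mathcal{Z}$, so $\exx[\one_{B_k}A\,q\cdot(\ell(u_k)-V)]\ge0$. Each $B_k$ is thus null, and
\begin{equation}\label{eq:qopt}
(V,J)\text{ is optimal for }q,\quad\text{almost surely on }\Omega_0.
\end{equation}
If $\crit$ is the mean, then $W=1$, and (\ref{eq:qopt}) already contradicts calibration. From now on, $\crit$ is regular and the surrogate is aligned.

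\medskip\noindent\emph{Step 4: the reweighting is positive and ordered by the loss.}
For $B=\Omega_0\cap\{W=0\}$, (\ref{eq:subgrad}) gives $F(-\one_B)\ge0$. By (R1), $B$ is null.

Fix rationals $r<r'$ such that $E_-=\Omega_0\cap\{W<r\}$ and $E_+=\Omega_0\cap\{W>r'\}$ both have positive probability. We first show that
\begin{equation}\label{eq:order}
\operatorname*{ess\,sup}_{E_-}L\le\operatorname*{ess\,inf}_{E_+}L.
\end{equation}
If not, there are $t\in\RR$ and events $B\subset E_-\cap\{L>t\}$ and $B'\subset E_+\cap\{L<t\}$ of equal positive probability. As the space is atomless, we can exchange the conditional distributions of $L$ on $B$ and $B'$, leaving $L$ unchanged elsewhere. The resulting change $Z$ is bounded, negative on $B$, and positive on $B'$. It has $\exx Z=0$ and $F(Z)=0$. But $\exx[WZ]\ge(r'-r)\exx[Z\one_{B'}]>0$, contradicting (\ref{eq:subgrad}).

Next, $E_-$ and $E_+$ cannot both meet a level set $\{L=t\}$ in positive probability. Otherwise, choose $B\subset E_-$ and $B'\subset E_+$ inside this level set, with equal positive probability. Then (\ref{eq:subgrad}) gives $F(\varepsilon(\one_{B'}-\one_B))\ge\varepsilon(r'-r)\prr(B)$, contradicting (R2).

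Together with (\ref{eq:order}), this shows that after deleting a null set, every value of $L$ on $E_-$ is strictly below every value on $E_+$. Delete these null sets for all rational pairs, together with any of the sets $E_\pm$ that are null. On what remains of $\Omega_0$, a strictly smaller $W$ implies a strictly smaller $L$. Hence, almost surely on $\Omega_0$,
\begin{equation}\label{eq:comonotone}
w_y>0,\qquad\text{and}\qquad V_y\le V_{y'}\implies w_y\le w_{y'},\qquad\text{for all }y,y'\in\supp\eta.
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Take a point of $\Omega_0$ at which (\ref{eq:qopt}) and (\ref{eq:comonotone}) hold, and let $i$ be a mode of $\eta$. The vectors $q$ and $\eta$ have the same support. Calibration gives $q_J\ge q_i>0$. Alignment gives $V_J\le V_i$, and thus $w_J\le w_i$. Therefore
\[
\eta_J=q_J/w_J\ge q_i/w_i=\eta_i,
\]
which contradicts the choice of $\Omega_0$.
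\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: uniformity]
If uniformity fails, there are unweighted problems, with optimal values $\crit_n^\ast$, and scoring functions $s_n$ whose excess criterion tends to $0$ while their excess error stays above some $\varepsilon_0>0$. Let $b=\max_y\ell_y(u_1)$. Since $0\le\crit_n^\ast\le b$, we may assume that $\crit_n^\ast$ converges, and we call its limit $\crit^\ast$. The preceding proof applies with $A=1$, once we justify the middle inequality in (\ref{eq:min}). That is, we need
\begin{equation}\label{eq:usc}
\crit(g_Y(\eta))\ge\crit^\ast\qquad\text{for every measurable }g:\Delta\to S.
\end{equation}

If $g$ is bounded and continuous, apply Lemma~\ref{lem:relax}(b) in the $n$th problem and pass to the limit by continuity of $\crit$.

Suppose next that $g$ takes finitely many values, all in $S\cap\RR^K$. Approximate it in probability by continuous functions, and project these on the convex hull of its values. The projections are continuous, $S$-valued, and uniformly bounded. Continuity of $\crit$ again gives (\ref{eq:usc}).

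For general $g$, Lemma~\ref{lem:relax}(b) reduces us to $g(\eta)=\ell(u_{k(\eta)})$ with a measurable index $k(\eta)$. Let $g^m$ equal $g$ where $k(\eta)\le m$, and $\ell(u_1)$ elsewhere. For $0<\lambda<1$, the function $\lambda g^m+(1-\lambda)\ell(u_1)$ falls under the previous case, and its loss is at most
\[
\lambda g_Y(\eta)+(1-\lambda)\Big(b+\frac{\lambda b}{1-\lambda}\one\{k(\eta)>m\}\Big).
\]
Apply convexity of $\crit$ and let $m\to\infty$. This gives $\crit^\ast\le\lambda\crit(g_Y(\eta))+(1-\lambda)b$. Letting $\lambda\to1$ proves (\ref{eq:usc}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: (i) implies (ii)]
Assume that collapse holds on every problem and that $\crit$ is not the mean. Take $q^\circ$ and $(v^\circ,j^\circ)$ from Lemma~\ref{lem:relax}(d). We prove (R1), alignment, and (R2), in that order.

\medskip\noindent\emph{Step 1: condition (R1).}
Suppose that $L\le L'$, $\prr\{L<L'\}>0$, and $\crit(L)=\crit(L')<\infty$. After a translation, $L'\ge1$. Choose $\varepsilon>0$ and an event $B$ of positive probability on which $L'$ is bounded and $L'-L\ge\varepsilon$. The function $t\mapsto\crit(L'-t\one_B)$ is convex, non-increasing, and constant on $[0,\varepsilon]$. It is therefore constant on $[0,\infty)$, and so $\crit(L'\one_{B^c})=\crit(L')$.

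Take the input $X=(L',\one_B)$ and the weight $a=L'/c$. Outside $B$, draw the label from $q^\circ$. On $B$, use a fixed label different from $j^\circ$. Every $s$ satisfies $\exx[L(s)\mid X]\ge L'\one_{B^c}$, so $\crit^\ast\ge\crit(L')$ by (\ref{eq:jensen}). The constant rule $(v^\circ,j^\circ)$ has loss at most $L'$. Thus $\crit^\ast$ is finite and this rule is minimizing. It does not predict a mode on $B$, contradicting Lemma~\ref{lem:relax}(c).

\medskip\noindent\emph{Step 2: alignment.}
Suppose the surrogate is not aligned. By Lemma~\ref{lem:ties} and calibration, there are $q\in\Delta$, a pair $(v,j)$ optimal for $q$, and a label $i$ such that
\[
q_i=q_j>0,\qquad0\le v_i<v_j<\infty.
\]
Fix $r>1$. Choose $a_1,\ldots,a_N>0$ so that the open intervals $I_k=(a_kv_i,a_kv_j)$ cover $[1,r]$. For $0<\varepsilon<1$, consider $N+2$ inputs with the following data.
\[
\begin{array}{c|cccc}
\text{input }x&\text{weight }a_x&\text{pair }(v^x,j^x)&\text{vector }q^x&\text{mass }\pi_x\\\hline
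k=1,\ldots,N&a_k&(v,j)&q&\varepsilon/N\\
\text{low}&1/c&(v^\circ,j^\circ)&q^\circ&(1-\varepsilon)/2\\
\text{high}&r/c&(v^\circ,j^\circ)&q^\circ&(1-\varepsilon)/2
\end{array}
\]
On $\Omega=\{(x,y):q_y^x>0\}$, define $l(x,y)=a_xv_y^x$ and $Q_\varepsilon(x,y)=\pi_xq_y^x$. Let $\Omega_1\subset\Omega$ consist of the points whose input is low or high. On these points, $l$ equals $1$ or $r$ respectively.

By Lemma~\ref{lem:realize}, there is $P_\varepsilon$ with full support such that $Q_\varepsilon\in\Phi(P_\varepsilon)$. Use $P_\varepsilon$ as the data distribution. Since each $v^x$ is optimal for $q^x$, every $s$ satisfies
\[
\crit_{P_\varepsilon}(L(s))\ge\crit_{P_\varepsilon}(l)+Q_\varepsilon\cdot(L(s)-l)\ge\crit_{P_\varepsilon}(l).
\]
The rule in the table is therefore minimizing, and collapse gives $P_\varepsilon(k,j)\ge P_\varepsilon(k,i)$. Put $W=Q_\varepsilon/P_\varepsilon$. As $q_i=q_j$, we get $W(k,j)\le W(k,i)$. Lemma~\ref{lem:realize}(c) gives the reverse inequality. Call the common value $w_k$.

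If $I_k$ and $I_{k'}$ overlap, each has its left endpoint below the right endpoint of the other. Lemma~\ref{lem:realize}(c) then gives $w_k=w_{k'}$. The same lemma gives $W=w_k$ at every point whose loss lies in $I_k$. Since $[1,r]$ is connected, $W$ is constant on $\Omega_1$. In other words, $P_\varepsilon$ is proportional to $Q_\varepsilon$ on $\Omega_1$.

Let $\varepsilon\to0$ along a sequence for which $P_\varepsilon\to P_0$. The limit $Q_0$ of $Q_\varepsilon$ is supported on $\Omega_1$, and $Q_0\in\Phi(P_0)$ because the graph is closed. Hence $\crit_{P_0}(l-\one_{\Omega\setminus\Omega_1})\ge\crit_{P_0}(l)$. By (R1), $P_0$ is also supported on $\Omega_1$, and proportionality gives $P_0=Q_0$. The subgradient inequality now yields
\[
0=\crit_{P_0}(0)\ge\crit_{P_0}(l)-P_0\cdot l.
\]
Under $P_0$, the loss $l$ is uniform on $\{1,r\}$, so this says that $\crit(\frac{r-1}2\xi)\le0$. As $r>1$ was arbitrary, Lemma~\ref{lem:mean} shows that $\crit$ is the mean, a contradiction.

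\medskip\noindent\emph{Step 3: condition (R2).}
By Step~2 and Lemma~\ref{lem:ties}, some pair $(v,j)$ optimal for $(e_1+e_2)/2$ has $v_1=v_2$. Call this value $b$. Calibration gives $j\in\{1,2\}$; say $j=1$. Also $b>0$, since otherwise $(v,1)$ would be optimal for $e_2$.

Suppose that (R2) fails for $L$, $t$, $B$, and $B'$. After a translation, $L>0$. The function $z\mapsto\crit(L+z(\one_B-\one_{B'}))$ is convex and $1$-Lipschitz, and it is even by law invariance. So for some $\kappa\in(0,1]$,
\begin{equation}\label{eq:kink}
\crit\big(L+z(\one_B-\one_{B'})\big)\ge\crit(L)+\kappa|z|\qquad\text{for all }z\in\RR.
\end{equation}
By law invariance, this holds for every division of $D=B\cup B'$ into two equally likely halves.

Take the input $X=(L,\one_D)$ and the weight $a=L/b$. Outside $D$, let $\eta_1=\eta_2=1/2$. On $D$, let $\eta_1=1/2-\kappa/4$ and $\eta_2=1/2+\kappa/4$. The constant rule $(v,1)$ has loss $L$, so $\crit^\ast$ is finite. This rule does not predict a mode on $D$. We obtain a contradiction by showing that it is minimizing.

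Fix $s$. The input is constant on $D$, so the losses of labels $1$ and $2$ there are numbers $t+z$ and $t+z'$. Optimality of $v$ gives $z+z'\ge0$. It also gives $\exx[L(s)\mid X]\ge L$ outside $D$. By (\ref{eq:jensen}) and monotonicity,
\[
\crit(L(s))\ge\crit(L+Z),\qquad Z=z\,\one_D\big(\one\{Y=1\}-\one\{Y=2\}\big).
\]
If $z\le0$, then $\exx[Z\mid X]\ge0$, and so $\crit(L+Z)\ge\crit(L)$. If $z>0$, divide $D$ into equally likely halves $D_1\supset D\cap\{Y=1\}$ and $D_2\subset\{Y=2\}$. The average of $Z$ is $(1-\kappa)z$ on $D_1$ and $-z$ on $D_2$. By (\ref{eq:jensen}) and (\ref{eq:kink}),
\[
\crit(L+Z)\ge\crit\big(L+z(\one_{D_1}-\one_{D_2})\big)-\kappa z\ge\crit(L).
\]
The rule is thus minimizing, which completes the proof.

If (R2) fails at a constant $L$ with $\prr(D)=1$, we may translate so that $L=b$. The problem just constructed then has one input and $a=1$, as claimed in Remark~\ref{rmk:coherent}.
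\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unweighted}]
Sufficiency in (a) and (b) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:oce}. For necessity, we use the following test. Let a rule have loss $L$, and suppose that $W=w_Y(X)\in\partial\rho(L-\theta)$ with $\exx W=1$. Convexity of $\rho$ gives, for all $s$ and $\theta'$,
\[
\theta'+\exx\,\rho(L(s)-\theta')\ge\theta+\exx\,\rho(L-\theta)+\exx[W(L(s)-L)].
\]
So the rule is minimizing if its pair at each input $x$ is optimal for the vector $(\eta_y(x)w_y(x))_y$.

(a) If the surrogate is not aligned, take $q$, $(v,j)$, and $i$ as in Step~2 of the preceding proof. Choose $\theta$ such that
\[
\sum_{y\in\supp q}\frac{q_y}{\rho'(v_y-\theta)}=1.
\]
By continuity, such a $\theta$ exists between the smallest and largest values of $v$ on $\supp q$. Use a single input, with $\eta_y$ equal to the $y$th summand. The test shows that $(v,j)$ is minimizing. But $q_i=q_j$ and $v_i<v_j$ give $\eta_i>\eta_j$, so collapse fails by Lemma~\ref{lem:relax}(c).

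(b) Suppose that $\rho$ is not differentiable or not strictly increasing. Then at some point $t$, either $\rho$ has subgradients $0<w<w'$, or it has the subgradient $0$. Choose $n\ge2$ so large that, with $\theta=\log n-t$, there is a subgradient $w_-<1$ at $-\theta$. Then choose $K\ge n$ so large that there is a subgradient $w_+>1$ at $\log K-\theta$.

Let $v^m$ equal $\log m$ on $\{1,\ldots,m\}$ and $\infty$ elsewhere. For cross-entropy, $(v^m,1)$ belongs to $G$. It is optimal for every non-negative multiple of the uniform distribution on $\{1,\ldots,m\}$. We use three inputs.
\begin{itemize}
\item At $x_-$, the label is $1$, the pair is $(v^1,1)$, and $W=w_-$.
\item At $x_+$, the label is uniform on $\mathcal{Y}$, the pair is $(v^K,1)$, and $W=w_+$.
\item At $x_0$, the pair is $(v^n,1)$. If there are two positive subgradients at $t$, put $w_1=w'$ and $w_2=\cdots=w_n=w$, and let $\eta_y$ be proportional to $1/w_y$ on $\{1,\ldots,n\}$. Otherwise, put $W=0$ and $\eta=e_2$.
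\end{itemize}
Give $x_0$ a small positive probability. Since $w_-<1<w_+$, the remaining probability can be divided so that $\exx W=1$. The test shows that the rule is minimizing, but label $1$ is not a mode at $x_0$.

(c) Suppose that collapse fails, and carry out Steps~1 and~2 of the proof that (ii) implies (i). Let $\theta$ attain $\OCE(L)$. Almost surely,
\begin{equation}\label{eq:pointwise}
\sum_y\eta_y\,\rho(V_y-\theta)\le\inf_{u\in\RR}\sum_y\eta_y\,\rho(\phi(yu)-\theta).
\end{equation}
Otherwise, replacing $V$ by some $\ell(u_k)$ on an event of positive probability would contradict (\ref{eq:min}).

Suppose that $\rho'(\phi(0)-\theta)=0$. Then $\phi(0)-\theta$ minimizes $\rho$, so
\[
\crit^\ast=\theta+\exx\,\rho(L-\theta)\ge\theta+\rho(\phi(0)-\theta)>\phi(0).
\]
The last inequality is strict because $\rho(u)\ge u$ everywhere, and equality forces $\rho'(u)=1$. But $s\equiv0$ shows that $\crit^\ast\le\phi(0)$. Hence $\rho'(\phi(0)-\theta)>0$.

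The margin loss $\theta+\rho(\phi(\cdot)-\theta)$ is therefore non-negative and convex, with a negative derivative at $0$. Such a loss is calibrated \citep[Thm.~2]{bartlett2006}. By (\ref{eq:pointwise}), the pair $(\theta+\rho(V-\theta),J)$, with $\rho$ applied coordinatewise, is optimal for $\eta$ under this loss. So $J$ is almost surely a mode of $\eta$, contradicting (\ref{eq:limit}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Apply Steps~1 and~2 of the proof that (ii) implies (i) to any sequence with $R(s_n)\to0$, taking $V'=V$. This gives a measurable $S$-valued function $g$ on the original input space such that $L^\ast=g_Y(X)$ has $\OCE(L^\ast)=\crit^\ast$. Put $L=L(s)$. Let $\theta$ and $\theta^\ast$ be optimal thresholds for $L$ and $L^\ast$, and define
\[
W=\rho'(L-\theta)=w_Y(X),\qquad W^\ast=\rho'(L^\ast-\theta^\ast)=w_Y^\ast(X).
\]
For $|h|\le1$, the Lipschitz assumption gives $\rho'(u+h)\le\mathrm{e}^{2\gamma}(\rho(u)-\rho(u-1))$. We may therefore differentiate in the threshold under the expectation, which gives $\exx W=\exx W^\ast=1$.

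\medskip\noindent\emph{A lower bound on $W^\ast$.}
Put $q_y=\eta_yw_y^\ast$ and $m=\sum_yq_y$, so that $\exx m=1$. Fix $k$ and a rational $\lambda\in(0,1)$. By Lemma~\ref{lem:relax}(b), replacing $g$ by $(1-\lambda)g+\lambda\ell(u_k)$ cannot lower $\sum_y\eta_y\rho(g_y-\theta^\ast)$ on an event of positive probability. Letting $\lambda\to0$ gives $q\cdot g=H(q)$ almost surely. In particular, $\exx[W^\ast L^\ast]=\exx H(q)\le c$.

Since $L^\ast\ge0$, we have $\rho'(-\theta^\ast)\le W^\ast\le\rho'(-\theta^\ast)\mathrm{e}^{\gamma L^\ast}$. By Jensen's inequality under the density $W^\ast$,
\begin{equation}\label{eq:floor}
W^\ast\ge\rho'(-\theta^\ast)\ge\exx\big[W^\ast\mathrm{e}^{-\gamma L^\ast}\big]\ge\mathrm{e}^{-\gamma c}.
\end{equation}

\medskip\noindent\emph{Splitting the excess criterion.}
Let $D_\rho(u,u^\ast)=\rho(u)-\rho(u^\ast)-\rho'(u^\ast)(u-u^\ast)$. Since $\exx W^\ast=1$,
\begin{equation}\label{eq:split}
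R(s)=\exx\big[q\cdot\ell(s(X))-H(q)\big]+\exx\,D_\rho(L-\theta,L^\ast-\theta^\ast).
\end{equation}
Both terms are non-negative.

For real $u$ and $u^\ast$, write $w=\rho'(u)$, $w^\ast=\rho'(u^\ast)$, and $\tau=|\log(w/w^\ast)|/\gamma$, so that $\tau\le|u-u^\ast|$. The quantity $D_\rho(u,u^\ast)$ is the integral of $|\rho'-w^\ast|$ between $u$ and $u^\ast$. Keep only the part within distance $\tau$ of $u$. By the Lipschitz assumption, this part is at least $\int_0^\tau(w\mathrm{e}^{-\gamma t}-w^\ast)\,\mathrm{d}t$ if $u\ge u^\ast$, and at least $\int_0^\tau(w^\ast-w\mathrm{e}^{\gamma t})\,\mathrm{d}t$ otherwise. In both cases,
\[
\gamma D_\rho(u,u^\ast)\ge w^\ast\log(w^\ast/w)-w^\ast+w.
\]
Taking expectations, and using Pinsker's inequality with (\ref{eq:split}), we obtain
\begin{equation}\label{eq:pinsker}
\exx|W-W^\ast|\le\sqrt{2\gamma R(s)}.
\end{equation}

\medskip\noindent\emph{Comparing errors.}
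At an input $x$, let $i$ be a mode of $\eta$ and let $j=d(s(x))$. We claim that
\begin{equation}\label{eq:compare}
\mathrm{e}^{-\gamma c}(\eta_i-\eta_j)\le\max_yq_y-q_j+\sum_{y\in\supp\eta}\eta_y|w_y-w_y^\ast|.
\end{equation}
This is clear if $i=j$, and it follows from (\ref{eq:floor}) if $\eta_j=0$. Otherwise, the assumption on $d$ gives $w_j\le w_i$, and so
\begin{align*}
q_i-q_j&=(\eta_i-\eta_j)w_i^\ast+\eta_j(w_i^\ast-w_j^\ast)\\
&\ge\mathrm{e}^{-\gamma c}(\eta_i-\eta_j)-\eta_j\big(|w_i-w_i^\ast|+|w_j-w_j^\ast|\big).
\end{align*}
As $\eta_j\le\eta_i$, this proves (\ref{eq:compare}).

Finally, apply (\ref{eq:gamma}) to $q/m$. Jensen's inequality under the density $m$, together with (\ref{eq:split}), gives
\[
\exx\big[\max_yq_y-q_j\big]\le\exx\Big[m\,\Gamma\Big(\frac{q\cdot\ell(s(X))-H(q)}m\Big)\Big]\le\Gamma(R(s)).
\]
Taking expectations in (\ref{eq:compare}) and using (\ref{eq:pinsker}) completes the proof.
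\end{proof}

\end{document}
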